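\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\reg}{\mathcal{R}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\title{Asymptotically minimax tie-breaker designs\\ for refitting a kernel scoring model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design randomizes the treatment of subjects whose score is near a cutoff. We determine how much to randomize, and whom, when the data are used to refit the score for later subjects. In our model the treatment effect is linear in a uniformly distributed assignment variable, and it changes sign at an unknown function of other covariates. That function lies in a ball of a reproducing kernel Hilbert space satisfying two regularity conditions, which cover linear models with bounded features and sufficiently smooth Sobolev classes. The baseline response has only a known second moment bound, and it may drift or react to the announced rule. We find the minimax regret over all adaptive designs, including its constant, as the number $N$ of subjects grows. The result holds with or without a treatment budget, and outcomes may arrive in geometrically growing cohorts. The optimum is attained by a tie-breaker whose treatment probability rises linearly across a window, with a width that is a quadratic form in the subject's features. With well chosen windows, the classical three level tie-breaker is asymptotically within a factor $(4/3)^{1/3}\doteq1.10$ of the optimum. For a stationary kernel on a torus with eigenvalues asymptotic to $hj^{-2s}$, $s>1$, with uniform covariates and no delay, the minimax regret is asymptotic to a constant times $N^{(s+1)/(3s+1)}$.
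\end{abstract}

\section{Introduction}

A foundation ranks applicants by a score and gives scholarships to those at the top. A company does the same with customers and discounts. In both cases the score comes from a model, and the model will be refit as outcomes arrive. A strict cutoff, which is a regression discontinuity design (RDD), makes the best use of the present score. A randomized controlled trial (RCT) gives the best data for the next score. The tie-breaker design, which goes back to Campbell (1969), randomizes only in a window around the cutoff.

Owen and Varian (2020) quantified this compromise in a two-line regression model. They found that the cost of randomizing a fraction $\Delta$ of the subjects is proportional to $\Delta^2$. They then optimized $\Delta$ given an exchange rate $\lambda$ between information and short term gain, and found that a sliding scale of treatment probabilities adds little to the three levels $0$, $1/2$ and $1$. They noted that $\lambda$ is hard to choose. They also suggested, without pursuing it, that randomization should help in refitting the scoring model.

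These two loose ends belong together. If information is collected in order to refit the score, then its value is the gain to later subjects, and there is no exchange rate to choose. In this paper we solve the resulting design problem to first order. We keep the two-line form of the treatment effect, but let its zero crossing be an unknown function of other covariates, from a kernel class that may be infinite dimensional. We drop the model for the baseline response and assume only a second moment bound. The criterion is the worst case total regret on $N$ subjects.

Under two regularity conditions on the kernel, Theorem~\ref{thm:main} shows that the minimax regret over all adaptive designs is asymptotic to the value of a deterministic convex-concave program. A tie-breaker attains that value. Its treatment probability is a linear ramp, and the program gives the width of the window for every subject. The same theorem prices any other shape of window. The three level design loses at most about ten percent, while an RDD has worst case regret of order $N$ however its cutoff is updated.

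Work on tie-breakers since 2020 has mostly treated the balance between gain and information as an input. Li and Owen (2023) characterize optimal designs in the two-line model at a given level of gain. Morrison and Owen (2022) use convex optimization for multiple regressions. Kluger and Owen (2023) compare tie-breakers with the RDD under local linear regression. Wilder and Welle (2024) trade off need-based targeting against precision for an average effect.

Our problem is also a contextual bandit. When both responses are linear, the regret is logarithmic (Goldenshluger and Zeevi, 2013) and randomization can be unnecessary (Bastani et al., 2021). For H\"older responses, rates are given by Perchet and Rigollet (2013) and Hu et al.\ (2022). Baselines that may depend arbitrarily on the past are studied by Greenewald et al.\ (2017) and Krishnamurthy et al.\ (2018), who obtain regret of order $\sqrt N$, up to logarithms, for linear effects. A rate cannot distinguish one shape of window from another. For that we need the constant. A recent preprint (arXiv:2612.11287) finds sharp constants at order $\sqrt N$ in a probing problem where information has a linear price. Here the price is quadratic and the parameter is a function.

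Several of our tools are borrowed. Centering the treatment at its known mean follows Robinson (1988) and Greenewald et al.\ (2017). A baseline that cancels the predictable part of the treatment is used by Krishnamurthy et al.\ (2018) to defeat deterministic designs. The minimaxity of linear estimates over ellipsoids is due to Pinsker (1980), and Belitser and Levit (1995) derive it from the van Trees inequality. For monotone rules, the inequality in Proposition~\ref{prop:ramp} is the bound of Plackett (1947) on the mean difference in terms of the standard deviation.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:cost} finds the cheapest way to obtain a given amount of randomization. Section~\ref{sec:value} defines the program and states the main theorem, which is proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Sections~\ref{sec:finite} and~\ref{sec:nonpar} evaluate the regret for some parametric and nonparametric scoring models. Section~\ref{sec:discussion} discusses the findings and their limits.

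\section{Setup}\label{sec:setup}

Subject $t=1,\dots,N$ has an assignment variable $x_t\sim\mathcal U[-1,1]$ and further covariates $u_t\sim P$, independent of $x_t$. Transforming a continuous score to its conditional rank given $u$ produces such an $x$. The treatment is $z_t\in\{-1,1\}$, and the outcome, net of treatment cost, is
\begin{equation}\label{eq:model}
Y_t=B_t+\beta z_t\bigl(x_t-g(u_t)\bigr).
\end{equation}
The slope $\beta>0$ and the function $g$ are unknown. The refitted score that we would like to use is $x-g(u)$. With constant $g$ and $B_t=\beta_0+\beta_1x_t+\varepsilon_t$, this is the two-line model.

The scoring model is $g(u)=\theta^\tran F(u)$ with $\|\theta\|\le1$. The feature vector $F(u)$ is in $\real^d$ or $\ell^2$, and $\|F(u)\|\le R$. Thus $g$ ranges over the unit ball of a reproducing kernel Hilbert space. By the \emph{span} we mean all functions $\theta^\tran F$, with no bound on $\|\theta\|$. We use matrix notation for operators and write $\|\theta\|_H^2=\theta^\tran H\theta$. We put $H=\e\, F(u)F(u)^\tran$ and assume that it has no null vector. The following conditions are to hold for some $A<\infty$.

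\begin{condition}\label{cond:lev}
For some $\alpha\in(0,1/2)$, we have $F(u)^\tran(I+nH)^{-1}F(u)\le An^{\alpha-1}$ for all $u$ and all $n\ge1$.
\end{condition}

\begin{condition}\label{cond:rich}
If the span is infinite dimensional, then for every $r$ it contains $r$ functions that are orthonormal in $L^2(P)$, with mean zero and fourth moments at most $A$.
\end{condition}

Both conditions are automatic in finite dimensions. Condition~\ref{cond:lev} follows from an interpolation inequality $\sup|g|\le A^{1/2}\|\theta\|_H^{1-\alpha}\|\theta\|^\alpha$, as used by Steinwart et al.\ (2009). Condition~\ref{cond:rich} holds when $P$ has no atoms and the span is dense in $L^4(P)$, because we can then approximate independent random signs. In particular, if $P$ has a density bounded below on a cube, then both hold for Gaussian kernels and for Sobolev spaces whose order exceeds the dimension of the cube.

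Before subject $t$ arrives, the investigator announces a rule $q_t(x,u)\in[-1,1]$. Then $(x_t,u_t)$ is drawn independently of the past, then $B_t$, and finally $z_t$, whose conditional mean given everything before it is $q_t(x_t,u_t)$. The rule may depend on the earlier $(x_s,u_s,z_s)$, on independent random numbers, and on $Y_1,\dots,Y_{k(t)}$. Here $k$ is nonrandom and nondecreasing, with
$$\lfloor\rho(t-1)\rfloor\le k(t)\le t-1$$
for a fixed $\rho\in(0,1]$. No delay means $k(t)=t-1$. Cohorts that double in size are covered by $\rho=1/2$. A \emph{design} is any such way of choosing the rules.

The only assumption on the baseline is
\begin{equation}\label{eq:base}
\e(B_t^2\mid \text{past},q_t,x_t,u_t)\le\sigma^2.
\end{equation}
It may be discontinuous in $x$, change over time, and respond to the announced rule, as when subjects sort themselves around a known cutoff without changing the distribution of $(x,u)$. If a prediction of $B_t$ is available, we subtract it, and $\sigma^2$ then bounds its conditional mean squared error.

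We treat two versions of the problem together.
\begin{itemize}
\item \emph{Without a budget}, any rule is allowed. We put $c_0=0$, $a^*=0$ and $W=H$.
\item \emph{With a budget}, each rule must satisfy $\e_{x,u}\,q_t(x,u)=-c_0$, so that it treats an expected fraction $(1-c_0)/2$. We assume that the span contains the constants and a nonconstant function. We put $a^*=\e\, g(u)-c_0$ and $W=\mathrm{Cov}(F(u))$.
\end{itemize}
Subscripts on $\e$ mean that only those variables are averaged. In both versions $W\le H$, and we assume that $|c_0|+2R<1$. The best allowed rule is $\sgn(x-c^*(u))$, where $c^*=g-a^*$. The expected total outcome of a design falls short of that rule's by the regret
\begin{equation}\label{eq:regret}
\beta\sum_{t=1}^N\e\Bigl[\bigl(\sgn(x_t-c^*(u_t))-z_t\bigr)\bigl(x_t-c^*(u_t)\bigr)\Bigr].
\end{equation}
The offset $a^*$ cancels here because, under a budget, both rules treat the same fraction.

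Let $\reg_N$ be the supremum of~\eqref{eq:regret} over $\|\theta\|\le1$ and over baselines satisfying~\eqref{eq:base}. The investigator knows $N$, $k$, $P$, $F$ and $\sigma$. Limits are taken as $N\to\infty$, with everything else fixed except possibly $k$. We write $b=\beta^2/\sigma^2$, and $\lesssim$ hides constants that do not depend on $N$, $\theta$ or the baseline.

\section{Cost of a sliding scale}\label{sec:cost}

Fix $u$ and consider a rule $q(x)$, which need not be monotone. Define its center, its amount of randomization, and its cost by
$$c=-\e_x\,q,\qquad \Delta=\e_x(1-q^2),\qquad \cost(q)=\e_x\bigl[(\sgn(x-c)-q)(x-c)\bigr].$$
For a three level tie-breaker, $\Delta$ is the fraction of subjects randomized.

\begin{proposition}\label{prop:ramp}
For any $c^*\in[-1,1]$,
\begin{equation}\label{eq:split}
\e_x\bigl[(\sgn(x-c^*)-q)(x-c^*)\bigr]=\tfrac12(c-c^*)^2+\cost(q),
\end{equation}
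and $\cost(q)\ge3\Delta^2/8$. If $\Delta>0$, then equality requires that $q(x)$ equal $(x-c)/w$, truncated to $[-1,1]$, for almost all $x$, where $w=3\Delta/2$.
\end{proposition}
\begin{proof}
Because $\e_x(\sgn(x-c)-q)=0$, the left side of~\eqref{eq:split} exceeds $\cost(q)$ by
$$\e_x[(\sgn(x-c^*)-\sgn(x-c))(x-c^*)]=(c-c^*)^2/2.$$
The cost is nonnegative, so suppose that $\Delta>0$, and put $y=x-c$. The strictly convex function $q\mapsto|y|-qy-(w/2)(1-q^2)$ is minimized over $[-1,1]$ at the truncated value of $y/w$. The minimum is $-(w-|y|)_+^2/(2w)$. We average over $x$, and extend the integral of that minimum to the whole line, to get $\cost(q)\ge w\Delta/2-w^2/6=3\Delta^2/8$.
\end{proof}

A \emph{shape} is an odd nondecreasing function $S$ with $S(y)=1$ for $y\ge1$ and $\int_0^1(1-S^2)>0$. A rule has shape $S$ if $q(x)=S((x-c)/w)$ with $|c|+w\le1$, where $w=0$ means the RDD. For such a rule,
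$$\Delta=w\int_0^1(1-S^2)\quad\text{and}\quad\cost(q)=\kappa_S\Delta^2,\quad\text{where}\quad\kappa_S=\frac{\int_0^1(1-S(y))y\rd y}{\bigl(\int_0^1(1-S(y)^2)\rd y\bigr)^2}.$$
The three level tie-breaker has $\kappa_S=1/2$. The \emph{ramp}, with $S(y)=y$ on $[-1,1]$, has $\kappa_S=3/8$, and every other shape has a larger value.

We put $\ell=\log N$ and $m=\lceil N^{1/3}/\ell\rceil$. A design has shape $S$ if $q_t(\cdot,u)$ has that shape for all $u$ and all $t>m$. The first $m$ subjects are available for a pilot study.

\section{The value of information}\label{sec:value}

Equation~\eqref{eq:split} divides the regret into an estimation error and a price for randomizing. We now write down a deterministic version of that tradeoff. For bounded nonnegative definite $\Sigma$ and $M$, let
$$C(\Sigma,M)=\Sigma^{1/2}(I+\Sigma^{1/2}M\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
This is the Gaussian posterior covariance for prior covariance $\Sigma$ and information $M$. It equals $(\Sigma^{-1}+M)^{-1}$ when $\Sigma$ is invertible.

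A \emph{schedule} $\Delta$ is a list of $N$ nonnegative functions $\Delta_t\in L^2(P)$. For $\kappa>0$, define
\begin{gather}
M_t=b\sum_{s\le k(t)}\e_u[\Delta_sFF^\tran],\qquad
L(\Delta,\Sigma)=\sum_{t=1}^N\Bigl(\kappa\,\e_u\Delta_t^2+\frac12\tr\bigl(WC(\Sigma,M_t)\bigr)\Bigr),\notag\\
V_N(\kappa)=\beta\,\min_\Delta\ \max_{\Sigma\ge0,\ \tr\Sigma\le1}L(\Delta,\Sigma).\label{eq:V}
\end{gather}

\begin{theorem}\label{thm:main}
Take the model of Section~\ref{sec:setup}, with or without a budget, and assume Conditions~\ref{cond:lev} and~\ref{cond:rich}. Then for any shape $S$,
$$\inf_{\text{\rm all designs}}\reg_N\sim V_N(3/8)\qquad\text{and}\qquad\inf_{\text{\rm designs of shape }S}\reg_N\sim V_N(\kappa_S).$$
The lower bounds hold even for designs that use $\beta$. The upper bounds are attained by designs that do not use it, the first one by a design with the ramp shape.
\end{theorem}

We will use some standard properties of $C=C(\Sigma,M)$. Completing the square shows that
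\begin{equation}\label{eq:min}
C\le(I-GM)\Sigma(I-GM)^\tran+GMG^\tran
\end{equation}
for all bounded $G$, with equality at $G=C$. Therefore $C$ is concave and increasing in $\Sigma$, and $CMC\le C$. It is convex and decreasing in $M$, and $C(r\Sigma,M/r)=rC(\Sigma,M)$. Also
\begin{gather}
C(\Sigma,M)-C(\Sigma',M)=(I+\Sigma M)^{-1}(\Sigma-\Sigma')(I+M\Sigma')^{-1},\label{eq:diff}\\
\mathrm{d}C=(I-CM)\rd\Sigma\,(I-MC)-C\rd M\,C.\label{eq:deriv}
\end{gather}
Finally, if $\Sigma\le I$ and $M\ge nH$ with $n\ge1$, then $C\le(I+nH)^{-1}$. In that case, for all $v$ and $u$,
\begin{equation}\label{eq:lev}
\|H^{1/2}CH^{1/2}\|\le\frac1n,\qquad\|Cv\|_H^2\le\frac{v^\tran Cv}n,\qquad\|CF(u)\|_H^2\le An^{\alpha-2}.
\end{equation}

\begin{proposition}\label{prop:saddle}
The function $L$ has a saddle point $(\Delta^*,\Sigma^*)$. Let $M_t$ and $C_t=C(\Sigma^*,M_t)$ be evaluated there. Then
\begin{equation}\label{eq:width}
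\Delta_s^*(u)=\frac b{4\kappa}\sum_{t:\,k(t)\ge s}\|C_tF(u)\|_W^2,
\end{equation}
and for all $\|\theta\|\le1$,
\begin{equation}\label{eq:bias}
\sum_t\Bigl(\|(I-C_tM_t)\theta\|_W^2+\tr(WC_tM_tC_t)\Bigr)\le\sum_t\tr(WC_t).
\end{equation}
These statements remain true if $W$ is replaced by any $W'$ with $0\le W'\le H$, if fixed nonnegative numbers are added to the $\Delta_s$ inside $M_t$, and if the terms involving $C$ are summed over only a subset of the $t$.
\end{proposition}
\begin{proof}
The set of allowed $\Sigma$ is convex and weak$^*$ compact in the trace class. By~\eqref{eq:min} and compactness of $W$, each trace in $L$ is an infimum of weak$^*$ continuous affine functions of $\Sigma$. So $L$ is concave and upper semicontinuous in $\Sigma$. In $\Delta$ it is convex and continuous, hence weakly lower semicontinuous. Outside a large closed ball, which is weakly compact, every schedule is worse than $\Delta=0$ for every $\Sigma$. The minimax theorem of Sion (1958) now gives a saddle point.

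By~\eqref{eq:deriv}, the gradient of $L$ in $\Delta_s$ is $2\kappa\Delta_s-(b/2)\sum_{k(t)\ge s}\|C_tF\|_W^2$. At the saddle point it is nonnegative, and it is zero where $\Delta_s^*>0$. This gives~\eqref{eq:width} for almost all $u$, and we take~\eqref{eq:width} as the definition for the others.

The derivative of $L$ from $\Sigma^*$ towards $\theta\theta^\tran$ is at most zero. That is,
$$\sum_t\|(I-C_tM_t)\theta\|_W^2\le\sum_t\tr\bigl(W(I-C_tM_t)\Sigma^*(I-M_tC_t)\bigr).$$
The case of equality in~\eqref{eq:min} then gives~\eqref{eq:bias}. None of the listed changes affects this argument.
\end{proof}

Equation~\eqref{eq:width} takes the place of the exchange rate $\lambda$. A subject's window is proportional to the amount by which randomizing at their $u$ improves the cutoffs of everyone assigned after their outcome is known. Windows narrow over time, and the program gives the last cohort an RDD.

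\begin{proposition}\label{prop:size}
We have $\liminf V_N(\kappa)/N^{1/3}>0$, and this limit is infinite when the span is infinite dimensional. For $\kappa\ge3/8$ and every $N$,
\begin{equation}\label{eq:ten}
V_N(3/8)\le V_N(\kappa)\le(8\kappa/3)^{1/3}\,V_N(3/8).
\end{equation}
\end{proposition}
\begin{proof}
Let $e_j=\theta_j^\tran F$, for $j=1,\dots,r$, be orthonormal, and of mean zero if there is a budget. Write $e$ for the vector of them. Take $\Sigma=\epsilon\sum_j\theta_j\theta_j^\tran$, with $\epsilon>0$ small enough that $\tr\Sigma\le1$. Then
\begin{equation}\label{eq:sub}
\tr\bigl(WC(\Sigma,M_t)\bigr)=\tr\Bigl(\epsilon^{-1}I_r+b\sum_{s\le k(t)}\e_u[\Delta_see^\tran]\Bigr)^{-1}\ge\frac{r^2}{r/\epsilon+b\sum_{s\le k(t)}\e_u[\Delta_s\|e\|^2]}.
\end{equation}
Suppose that the $e_j$ have fourth moments at most $A$, and put $X=\sum_s\e_u\Delta_s^2$. By the Cauchy--Schwarz inequality,
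$$L(\Delta,\Sigma)\ge\kappa X+\frac{Nr/2}{1/\epsilon+b\sqrt{ANX}}.$$
Minimizing over $X$ shows that $\liminf V_N/N^{1/3}$ is at least a constant times $r^{2/3}$. We can always take $r=1$, enlarging $A$ if necessary. In infinite dimensions, Condition~\ref{cond:rich} allows every $r$.

The first inequality in~\eqref{eq:ten} is immediate. For the second, put $r=(8\kappa/3)^{1/3}$ and divide the optimal schedule for $3/8$ by $r$. The cost term is multiplied by $r$, and $C(\Sigma,M/r)\le C(r\Sigma,M/r)=rC(\Sigma,M)$.
\end{proof}

Taking $\kappa=1/2$ in~\eqref{eq:ten} and Theorem~\ref{thm:main}, the best three level tie-breaker is asymptotically within a factor $(4/3)^{1/3}$ of the best of all designs.

\section{A lower bound for all designs}\label{sec:lower}

We would like to use the prior $\mathcal N(0,\Sigma^*)$, but it need not concentrate on the unit ball. We first replace $\Sigma^*$ by a covariance with small eigenvalues.

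\begin{proposition}\label{prop:flat}
For each $\eta\in(0,1)$ there are $\Sigma_N$ of finite rank, with $\tr\Sigma_N\le1$ and $0\le\Sigma_N\le\eta I$, such that $\beta L(\Delta,\Sigma_N)\ge(1-o(1))V_N(\kappa)$ uniformly over schedules with values in $[0,1]$.
\end{proposition}
\begin{proof}
Fix $\gamma\in(0,1)$. Given $\Delta$, put $\Delta_t'=\Delta_t+\gamma t^{-1/3}$. Then
\begin{equation}\label{eq:floor}
\sum_t\e_u\Delta_t'^2\le(1+\gamma)\sum_t\e_u\Delta_t^2+6\gamma N^{1/3},
\end{equation}
and the information satisfies $M_t'\ge M_t+n_tH$, where $n_t=b\gamma k(t)^{2/3}$. By the saddle point property, $V_N\le\beta L(\Delta',\Sigma^*)$.

In dimension $d<\infty$, take $\Sigma_N=(\eta/d)I$. For all but a bounded number of $t$ we have $n_tH\ge(d/\eta)I$, and then $C(\Sigma,M_t')\le C(\Sigma_N,M_t)$ for every $\Sigma$. Hence
\begin{equation}\label{eq:finite}
L(\Delta',\Sigma)\le(1+\gamma)L(\Delta,\Sigma_N)+6\kappa\gamma N^{1/3}+O(1),
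\end{equation}
uniformly over all schedules and over $\Sigma$ of bounded trace. We put $\Sigma=\Sigma^*$, use $V_N\gtrsim N^{1/3}$, and let $\gamma\to0$ after $N\to\infty$.

In infinite dimensions, remove from $\Sigma^*$ its eigenvalues above $\eta$, and call the result $\Sigma'$. At most $1/\eta$ are removed. By~\eqref{eq:diff}, the difference $C(\Sigma^*,M_t')-C(\Sigma',M_t')$ has rank at most $1/\eta$. It lies between $0$ and $C(\Sigma^*,M_t')$. By~\eqref{eq:lev}, its trace against $W$ is at most $1/(\eta n_t)$ once $n_t\ge1$. These traces sum to $O(N^{1/3})$, which is $o(V_N)$ by Proposition~\ref{prop:size}. Using~\eqref{eq:floor} and $M_t'\ge M_t$, we get
$$V_N\le(1+\gamma)\beta L(\Delta,\Sigma')+o(V_N).$$
Now form $\Sigma_N$ by removing from $\Sigma'$ a tail of eigenvalues whose sum is at most $N^{-3}$. When $\Delta\le1$ we have $\|M_t\|\lesssim N$. Applying~\eqref{eq:min} to $\Sigma'$ with $G=C(\Sigma_N,M_t)$ shows that $L$ falls by only $O(1)$. Since $\gamma$ was arbitrary, the result follows.
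\end{proof}

We use the van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) in its matrix form. Suppose that a Euclidean parameter has a smooth, compactly supported prior density with information matrix $J_0$, and that the data follow a regular model whose Fisher information has prior mean $J_1$. Then the expected posterior covariance is at least $(J_0+J_1)^{-1}$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $\kappa=3/8$ for an arbitrary design, and $\kappa=\kappa_S$ for a design of shape $S$. Fix a small $\delta>0$.

\emph{The prior.} Let $\chi(\theta)=\chi_1(\|\theta\|^2)\chi_2(\|\theta\|_H^2)$, where $\chi_1$ and $\chi_2$ are smooth with values in $[0,1]$. We take $\chi_1$ to be $1$ on $[0,1-\delta]$ and $0$ beyond $1$, and $\chi_2$ to be $1$ on $[0,\delta/2]$ and $0$ beyond $\delta$. Then $\|\nabla\chi\|\le A_\delta$, a constant that does not depend on $N$ or $\eta$.

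On the range of $\Sigma_N$, give $\theta$ the density $\chi^2/Z$ with respect to $\mathcal N(0,(1-2\delta)\Sigma_N)$. Under that Gaussian law, $\|\theta\|^2$ has mean at most $1-2\delta$ and variance at most $2\eta$, while $\e\|\theta\|_H^2\le\eta R^2$. Hence the normalizing constant $Z$ tends to $1$ as $\eta\to0$, uniformly in $N$. By Minkowski's inequality and $\|v\|^2\le\eta\,v^\tran\Sigma_N^{-1}v$,
$$v^\tran J_0v\le\frac1Z\Bigl((1-2\delta)^{-1/2}+2A_\delta\sqrt\eta\Bigr)^2v^\tran\Sigma_N^{-1}v.$$
We fix $\eta$ so small that $J_0\le(1+3\delta)\Sigma_N^{-1}$.

\emph{The baseline.} On the support of the prior, Condition~\ref{cond:lev} with $n=1/\delta$ gives
$$g(u)^2\le A\delta^{1-\alpha}\,\theta^\tran(I+H/\delta)\theta\le2A\delta^{1-\alpha}.$$
Let $B_t=\beta q_t(x_t,u_t)g(u_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma_\delta^2)$ and $\sigma_\delta^2=\sigma^2-2A\beta^2\delta^{1-\alpha}$. This satisfies~\eqref{eq:base}, and it makes
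\begin{equation}\label{eq:hard}
Y_t=\beta z_tx_t-\beta\bigl(z_t-q_t(x_t,u_t)\bigr)\theta^\tran F(u_t)+\varepsilon_t.
\end{equation}

\emph{The information.} Let $c_t(u)$ and $\Delta_t(u)$ be the center and the amount of randomization of $q_t(\cdot,u)$. These are random functions. Let $\bar\Delta_t(u)\in[0,1]$ be the mean of $\Delta_t(u)$ over the prior and the data, and let $M_t$ correspond to the schedule $\bar\Delta$.

Because $k$ is nondecreasing, the likelihood of the data available at time $t$ depends on $\theta$ only through the Gaussian densities of $Y_1,\dots,Y_{k(t)}$. The log likelihood is quadratic in $\theta$, and the score is a sum of martingale differences. Since $z_s-q_s$ has conditional variance $1-q_s^2$, the matrix $J_1$ is $(\sigma^2/\sigma_\delta^2)M_t$, compressed to the range of $\Sigma_N$. The van Trees inequality shows that the expected posterior covariance at time $t$ is at least $(1-O(\delta^{1-\alpha}))C(\Sigma_N,M_t)$.

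\emph{The regret.} The map $\theta\mapsto c^*$ is affine, and it carries $\|\cdot\|_W$ to the norm of $L^2(P)$. No estimate of $c^*$ does better than its posterior mean, so
$$\e\,\e_u(c_t-c^*)^2\ge\bigl(1-O(\delta^{1-\alpha})\bigr)\tr\bigl(WC(\Sigma_N,M_t)\bigr).$$
For $t>m$, the expected cost of $q_t$ is at least $\kappa\,\e\,\e_u\Delta_t^2\ge\kappa\,\e_u\bar\Delta_t^2$. By~\eqref{eq:split}, the regret averaged over the prior is at least
$$\bigl(1-O(\delta^{1-\alpha})\bigr)\beta L(\bar\Delta,\Sigma_N)-O(m).$$
We apply Proposition~\ref{prop:flat}, note that $m=o(V_N)$, and let $\delta\to0$.
\end{proof}

In an RDD we have $z_t=q_t(x_t,u_t)$, and then~\eqref{eq:hard} does not involve $\theta$. Two small fixed functions $\pm g$ with different $c^*$ can never be told apart. The worst case regret of an RDD is therefore of order $N$.

\section{An optimal design}\label{sec:upper}

We fix a shape $S$, put $\kappa=\kappa_S$, and construct a design with $\reg_N\le(1+o(1))V_N(\kappa)$. This will complete the proof of Theorem~\ref{thm:main}, since the ramp has $\kappa=3/8$.

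\paragraph{The pilot.}
For $t\le m$, use the RCT $q_t\equiv-c_0$. The variables $3x_t(z_t+c_0)Y_t/(1-c_0^2)$ have conditional mean $\beta$ and bounded conditional variance. Split the first $k(m+1)$ of them into $\lceil8\ell\rceil$ consecutive blocks of equal size, discarding any remainder. Let $\hat\beta$ be the median of the block means, rounded up to a positive multiple of $1/N$, and put $\hat b=\hat\beta^2/\sigma^2$.

By Chebyshev's inequality, each block mean is within $O(\sqrt{\ell/m})$ of $\beta$ with conditional probability at least $3/4$. The Azuma--Hoeffding inequality then gives
\begin{equation}\label{eq:pilot}
(\hat\beta-\beta)^2\lesssim\ell/m\le\ell^2N^{-1/3}
\end{equation}
with probability at least $1-1/N$. The regret per subject is bounded, so the exceptional event contributes $O(1)$. From now on we condition on the pilot and suppose that~\eqref{eq:pilot} holds.

\paragraph{The widths.}
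Let $T=\{t:k(t)\ge2m\}$. This set omits only $O(m)$ subjects, and $k(t)\gtrsim t$ on it. Put
$$\Delta_s^0=\frac{\max(s,m)^{-1/3}}\ell\qquad\text{and}\qquad W'=W+\ell^{-2}(H-W).$$
Without a budget $W'=H$. With one, the added term ensures that the mean of $g$ is estimated too. We use the modified program
$$L'(\Delta,\Sigma)=\kappa\sum_{t=1}^N\e_u\Delta_t^2+\frac12\sum_{t\in T}\tr\bigl(W'C(\Sigma,M_t)\bigr),\qquad M_t=\hat b\sum_{s\le k(t)}\e_u[(\Delta_s+\Delta_s^0)FF^\tran].$$
For any schedule and any $t\in T$, we have $M_t\ge n_tH$, where $n_t=\hat b\,k(t)^{2/3}/\ell$. These numbers exceed $1$ for large $N$, and because $\alpha<1/2$,
\begin{equation}\label{eq:sums}
\sum_{t\in T}n_t^{-1}\lesssim\ell N^{1/3}\qquad\text{and}\qquad\sum_{t\in T}n_t^{\alpha-2}\lesssim\ell^2m^{-(1-2\alpha)/3}.
\end{equation}

Let $(\Delta^*,\Sigma^*)$ be a saddle point of $L'$, with value $V'$. The operator $H-W$ has rank at most one and is at most $H$. By~\eqref{eq:lev} and~\eqref{eq:sums}, using $W'$ adds $O(N^{1/3}/\ell)$ to the value. Using $\hat b$ multiplies it by at most $\max(1,b/\hat b)$. The other changes can only reduce it. Thus
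\begin{equation}\label{eq:Vprime}
\beta V'\le(1+o(1))V_N(\kappa).
\end{equation}
From now on $M_t$ and $C_t$ are evaluated at this saddle point.

The amount of randomization that we actually use is $D_s=\Delta_s^*+\Delta_s^0$ for $s>2m$. For $m<s\le2m$, we add $\Delta_{s-m}^*+\Delta_{s-m}^0$ to this expression, to make up for the pilot. Then
\begin{equation}\label{eq:M}
M_t=\hat b\sum_{m<s\le k(t)}\e_u[D_sFF^\tran],\qquad t\in T.
\end{equation}
Put $\epsilon=N^{-(1-2\alpha)/10}$. By~\eqref{eq:width}, \eqref{eq:lev} and~\eqref{eq:sums}, for large $N$ and all $s$ and $u$,
\begin{equation}\label{eq:small}
\Delta_s^*(u)\le\epsilon\qquad\text{and}\qquad D_s(u)\le\epsilon.
\end{equation}

\paragraph{The centers.}
For $t>m$, the rule $q_t(\cdot,u)$ has shape $S$, amount of randomization $D_t(u)$, and center $c_t(u)$. We choose $c_t$ from the closed convex set $\mathcal C\subset L^2(P)$ of functions that are bounded by $|c_0|+2R$ and, if there is a budget, have mean $c_0$. This set contains $c^*$, and a rule with center in $\mathcal C$ meets the budget. We truncate the half-width at $1-|c_0|-2R$ so that the window always fits in $[-1,1]$. By~\eqref{eq:small}, this truncation is inactive for large $N$ under~\eqref{eq:pilot}.

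We also keep an estimate $a_t$ of the offset $a^*$. For $t\notin T$, put $c_t\equiv c_0$ and $a_t=0$. For $t\in T$, let
$$\hat\theta_t=C_t\sum_{m<s\le k(t)}\xi_s,\qquad\xi_s=\hat b\,\e_u[D_s(c_s+a_s)F]-\frac{\hat\beta}{\sigma^2}(z_s-q_s)(Y_s+\hat\beta a_sz_s)F(u_s),$$
where $q_s$ is short for $q_s(x_s,u_s)$. Put $a_t=\e_u[\hat\theta_t^\tran F]-c_0$ with a budget, and $a_t=0$ without one. Let $c_t$ be the projection of $\hat\theta_t^\tran F-a_t$ onto $\mathcal C$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $a'=(\beta/\hat\beta)a^*$ and $g'=c^*+a'$. Without a budget, $g'=g$. With a budget they differ by a constant that tends to zero, and constants are in the span. In both cases $g'=\theta'^\tran F$ with $\|\theta'\|\le1+o(1)$. Write $e_s=c_s-c^*$, and define
$$Q=\sum_{s>m}\e\Bigl[\kappa\,\e_uD_s^2+\tfrac12\e_ue_s^2+\tfrac12\ell^{-2}(a_s-a')^2\Bigr].$$
This is finite, by induction on $s$ and~\eqref{eq:base}. By~\eqref{eq:split}, the regret is at most $\beta Q+O(m)$. Projection onto $\mathcal C$ does not increase the distance to $c^*$, so for $t\in T$,
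\begin{equation}\label{eq:proj}
\e_ue_t^2+\ell^{-2}(a_t-a')^2\le\|\hat\theta_t-\theta'\|_{W'}^2.
\end{equation}

From~\eqref{eq:model}, $Y_s+\hat\beta a_sz_s=B_s+z_sr_s$, where $r_s=\beta(x_s-c^*(u_s))+\hat\beta(a_s-a')$. The conditional mean of $(z_s-q_s)z_s$ is $1-q_s^2$, which is symmetric in $x$ about $c_s(u)$. Therefore
$$\e\bigl[(z_s-q_s)z_sr_s\mid\text{past},u_s\bigr]=D_s\bigl(\hat\beta(c_s+a_s-g')+(\beta-\hat\beta)e_s\bigr),$$
with the right side evaluated at $u_s$. Let $\zeta_s=-(\hat\beta/\sigma^2)(z_s-q_s)B_sF(u_s)$. Let $\zeta_s'$ be $-(\hat\beta/\sigma^2)(z_s-q_s)z_sr_sF(u_s)$ minus its conditional mean given the past. Both are martingale differences. Using~\eqref{eq:M}, with sums over $m<s\le k(t)$,
\begin{equation}\label{eq:four}
\hat\theta_t-\theta'=-(I-C_tM_t)\theta'+C_t\sum_s\zeta_s+C_t\sum_s\zeta_s'+(1-\beta/\hat\beta)C_tv_t,
\end{equation}
where $v_t=\hat b\sum_s\e_u[D_se_sF]$. We bound $\sum_{t\in T}\e\|\cdot\|_{W'}^2$ for these terms in turn.

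\emph{The first two terms.} By~\eqref{eq:base}, the conditional covariance of $\zeta_s$ is at most $\hat b\,\e_u[D_sFF^\tran]$. So $\sum_s\zeta_s$ has mean zero and covariance at most $M_t$. The first term is not random. By~\eqref{eq:bias}, the sum of these two terms contributes at most
$$(1+o(1))\sum_{t\in T}\tr(W'C_t).$$

\emph{The third term.} Within the window, $|x-c_s|\lesssim D_s$. So the conditional covariance of $\zeta_s'$ is at most a constant times $\e_u[D_s(D_s^2+e_s^2+(a_s-a')^2)FF^\tran]$. After we exchange the sums over $s$ and $t$, the contribution is at most a constant times
$$\sum_{s>m}\e\,\e_u\Bigl[D_s\bigl(D_s^2+e_s^2+(a_s-a')^2\bigr)\sum_{t\in T:\,k(t)\ge s}\|C_tF\|_{W'}^2\Bigr].$$
By~\eqref{eq:width}, the inner sum is $4\kappa\Delta_s^*/\hat b$. By~\eqref{eq:small}, the contribution is $O(\epsilon^2\ell^2Q)$.

\emph{The fourth term.} For any vector $y$, the Cauchy--Schwarz inequality and~\eqref{eq:M} give
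$$(y^\tran v_t)^2\le(y^\tran M_ty)\,\hat b\sum_s\e_u[D_se_s^2].$$
We take $y=C_tv_t$ and use $C_tM_tC_t\le C_t$ to get $v_t^\tran C_tv_t\le\hat b\,\epsilon\sum_s\e_ue_s^2$. Then $\e\|C_tv_t\|_{W'}^2\lesssim\epsilon Q/n_t$, by~\eqref{eq:lev}. By~\eqref{eq:pilot} and~\eqref{eq:sums}, the contribution is $O(\epsilon\ell^3Q)$.

We combine these bounds using $\|y+y'\|^2\le(1+1/\ell)\|y\|^2+(1+\ell)\|y'\|^2$. The same inequality gives
$$\sum_{s>2m}\e_uD_s^2\le(1+1/\ell)\sum_s\e_u\Delta_s^{*2}+O(N^{1/3}/\ell).$$
The subjects outside $T$ add $O(m)$ to $Q$. With~\eqref{eq:proj}, we obtain
$$Q\le(1+o(1))V'+O(\epsilon\ell^4Q)+O(N^{1/3}/\ell).$$
Since $\epsilon\ell^4\to0$, the middle term can be absorbed on the left. Equation~\eqref{eq:Vprime} and Proposition~\ref{prop:size} now give $\beta Q\le(1+o(1))V_N(\kappa)$. Every bound was uniform over $\theta$ and the baseline.
\end{proof}

\section{Parametric case}\label{sec:finite}

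In finite dimensions the upper bound in~\eqref{eq:ten} is asymptotically an equality. To see this, put $r=(8\kappa/3)^{1/3}$. If the constraint in~\eqref{eq:V} is relaxed to $\tr\Sigma\le r$, then the value becomes exactly $rV_N(3/8)$, because $C(r\Sigma,M/r)=rC(\Sigma,M)$. By~\eqref{eq:finite}, this relaxation changes $V_N(\kappa)$ by a factor $1+o(1)$. The ramp is therefore the only optimal shape, and the three level design loses exactly the factor $(4/3)^{1/3}$ in the limit.

There is a closed form when all subjects have the same leverage. Examples include a single unknown cutoff without a budget, and equally likely strata with one cutoff each.

\begin{proposition}\label{prop:cycloid}
Suppose that there is no delay. Let $e_1,\dots,e_r$ be an orthonormal basis of the span, or of its mean zero part if there is a budget, and suppose that $\sum_je_j(u)^2\equiv r$. Then
$$V_N(\kappa)\sim3\Bigl(\frac{\pi^2\kappa r^2\sigma^4N}{16\beta}\Bigr)^{1/3}.$$
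\end{proposition}
\begin{proof}
Put $n_t=\sum_{s\le t}\e_u\Delta_s$ and $\Lambda=(rN^2/(2\kappa b))^{1/3}$. For nondecreasing $y$, write $\mathcal E(y)=\int_0^1(y'^2+1/y)$.

By~\eqref{eq:sub}, there is a $\Sigma$ with $\tr(WC(\Sigma,M_t))\ge r/(1/\epsilon+bn_{t-1})$ for every schedule. Let $y$ be piecewise linear with $\Lambda y(t/N)=n_t+1/(b\epsilon)$. Then Jensen's inequality gives $L(\Delta,\Sigma)\ge(\kappa\Lambda^2/N)\mathcal E(y)$, and $y(0)\to0$. With $y_1=y(1)$, we have $y'^2+1/y\ge1/y_1+2y'\sqrt{1/y-1/y_1}$. Integrating,
$$\mathcal E(y)\ge1/y_1+\pi\sqrt{y_1}-4\sqrt{y(0)}\ge3(\pi/2)^{2/3}-o(1).$$

The value $3(\pi/2)^{2/3}$ is attained by the cycloid
$$y=(2/\pi)^{2/3}\sin^2\vartheta\quad\text{at time}\quad(2\vartheta-\sin2\vartheta)/\pi,\qquad0\le\vartheta\le\pi/2.$$
For this $y$, take $\Delta_t$ constant in $u$, with $n_t=\Lambda y(t/N)$. Then $\tr(WC(\Sigma,M_t))\le r/(bn_{t-1})$ for all $\Sigma$ and $t\ge2$, and so $L\le(\kappa\Lambda^2/N)\mathcal E(y)+O(1)$. Thus $V_N\sim3(\pi/2)^{2/3}\beta\kappa\Lambda^2/N$, as claimed.
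\end{proof}

In this case the minimax regret is asymptotically about $1.84\,(r^2\sigma^4N/\beta)^{1/3}$. Along the cycloid, one third of it is the cost of randomizing and two thirds comes from misplaced cutoffs.

\section{Nonparametric case}\label{sec:nonpar}

Now let $P$ be uniform on a torus and let the kernel be stationary. The features are $\sqrt{h_j}\,e_j(u)$, where the $e_j$ are orthonormal trigonometric functions, and the sine and cosine of each frequency have the same $h_j$. Suppose that $h_j\sim hj^{-2s}$, with $h>0$ and $s>1$. For a periodic Sobolev space, $s$ is the order divided by the dimension. Condition~\ref{cond:lev} holds with $\alpha=1/(2s)$, and the $e_j$ satisfy Condition~\ref{cond:rich}.

Define
$$K_s=\inf_y\Bigl(\int_0^1y'^2+\Phi(y)\Bigr),\qquad\Phi(y)=\sup_w\int_0^1\!\!\int_0^\infty\frac{w(\omega)}{1+y(t)w(\omega)}\rd\omega\rd t.$$
Here $y$ is absolutely continuous and nondecreasing with $y(0)=0$, and $w\ge0$ satisfies $\int\omega^{2s}w(\omega)\rd\omega\le1$. Taking $y=t^{2/3}$ shows that $K_s<\infty$. The bound $y^2\le\int y'^2$ shows that $K_s>0$.

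\begin{proposition}\label{prop:sobolev}
In this setting, with no delay,
$$V_N(\kappa)\sim\frac{\beta K_s}2\Bigl(h\,(2\kappa)^s(\sigma/\beta)^{4s}N^{s+1}\Bigr)^{1/(3s+1)}.$$
\end{proposition}
\begin{proof}
Translations of the torus act on $F$ by rotations that preserve $W$. So $\max_\Sigma L(\Delta,\Sigma)$ is translation invariant as well as strictly convex, and its minimizer is constant in $u$. Then $M_t=bn_{t-1}H$, where $n_t=\Delta_1+\dots+\Delta_t$. By~\eqref{eq:min} with a diagonal $G$, replacing $\Sigma$ by its diagonal does not decrease $L$. Putting $v_j=h_j\Sigma_{jj}$,
$$V_N=\beta\min_\Delta\ \max_{\sum_jv_j/h_j\le1}\ \sum_t\Bigl(\kappa\Delta_t^2+\frac12\sum_j\frac{v_j}{1+bn_{t-1}v_j}\Bigr).$$
With a budget the constant function is omitted from the sum, which does not affect what follows.

Let $\Lambda$ and $J$ solve $J^{2s+1}=hb\Lambda$ and $2\kappa b\Lambda^3=N^2J$. Put $v_j=w_j/(b\Lambda)$, and let $y$ be piecewise linear with $n_t=\Lambda y(t/N)$. The objective becomes $\kappa\Lambda^2/N$ times
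$$\int_0^1y'^2+\frac1N\sum_{t=1}^N\frac1J\sum_j\frac{w_j}{1+y((t-1)/N)w_j}.$$
The constraint becomes $J^{-1}\sum_j\lambda_jw_j\le1$, where $\lambda_j=h/(J^{2s}h_j)$. The proposition asserts that the rescaled value tends to $K_s$.

Let $\Phi_J(y)$ be the supremum of the second term, with the average over $t$ replaced by an integral. By monotonicity, the average is at least the integral. It is at most the integral once we omit $t=1$, which contributes $O(1)$ to $V_N$. Linear interpolation of a general $y$ does not increase $\int y'^2$. So it is enough to show that $\inf_y(\int y'^2+\Phi_J(y))\to K_s$ as $J\to\infty$.

Given $\delta\in(0,1)$, choose $j_0$ so that $\lambda_j/(j/J)^{2s}$ is within $\delta$ of $1$ for $j>j_0$. The function $w/(1+yw)$ is concave in $w$, vanishes at $0$, and is at most $1/y$. A feasible sequence gives a feasible function, equal to $(1-\delta)w_j$ on $((j-1)/J,j/J]$ for $j>j_0$. A feasible function gives a feasible sequence, by averaging over $(j/J,(j+1)/J]$ for $j>j_0$ and dividing by $1+\delta$. Hence
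$$\frac{\Phi(y)}{1+\delta}-\frac{j_0+1}J\int_0^1\frac1y\ \le\ \Phi_J(y)\ \le\ \frac{\Phi(y)}{1-\delta}+\frac{j_0}J\int_0^1\frac1y.$$
Replacing $y$ by $y+\delta t^{2/3}$ does not increase $\Phi$ or $\Phi_J$. It raises $\int y'^2$ to at most $(1+\delta)\int y'^2+O(\delta)$, and it makes $\int1/y\le3/\delta$. We let $J\to\infty$ and then $\delta\to0$.
\end{proof}

Here the three level design loses the factor $(4/3)^{s/(3s+1)}$, and again the ramp is the only optimal shape. The regret per subject has order $N^{-2s/(3s+1)}$. This is the rate that Tsybakov (2004) obtains for classification with a smooth boundary and a linear margin, where there is no price for information.

The lower bound in Section~\ref{sec:lower} used a baseline that reacts to the design. The order of the regret does not depend on that.

\begin{proposition}\label{prop:fixed}
In the setting of Proposition~\ref{prop:sobolev}, restrict the baseline to $B_t=f(x_t,u_t)+\varepsilon_t$, where $f$ is an unknown function with $f^2\le\sigma^2/2$ and the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2/2)$. Then the minimax regret is still of order $N^{(s+1)/(3s+1)}$.
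\end{proposition}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:sobolev}. For the lower bound, put $J=\lceil N^{1/(3s+1)}\rceil$ and $\nu=J^{-s}$. Let $g=\sum_j\mu_je_j$, summed over the first $J$ nonconstant $e_j$. The $\mu_j$ are independent, with a fixed smooth density of finite information rescaled to $[-\tau,\tau]$, where $\tau$ is a small multiple of $\nu/\sqrt J$. Then $\|\theta\|\le1$, $\e_ug^2\le\nu^2$, $\sup|g|\to0$ and $c^*=c_0+g$. Take $f=\beta\sgn(x-c_0)g(u)$, so that
$$Y_t=\beta z_tx_t-\beta\bigl(z_t-\sgn(x_t-c_0)\bigr)g(u_t)+\varepsilon_t.$$

Let $\bar\reg$ be the regret of a design, averaged over this prior, and let $p_t=\Pr(z_t\ne\sgn(x_t-c^*(u_t)))$. Since $x_t$ is uniform, subject $t$ contributes at least $\beta p_t^2$ to $\bar\reg$. The mean Fisher information for each $\mu_j$ is at most a constant times
$$\sum_t\Pr\bigl(z_t\ne\sgn(x_t-c_0)\bigr)\le\sum_t(p_t+\nu)\lesssim\sqrt{N\bar\reg}+N\nu.$$
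If $\bar\reg\le N\nu^2$, then this is $O(N\nu)=O(\tau^{-2})$. The van Trees inequality for each $\mu_j$ then gives $\e\,\e_u(c_t-c^*)^2\gtrsim J\tau^2\gtrsim\nu^2$ for every $t$. In either case, $\bar\reg\gtrsim N\nu^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The tie-breaker design was proposed as a compromise. In our model it is asymptotically the best of all adaptive designs. Once the data are given a use, namely refitting the score, the exchange rate between information and gain can be computed, and equation~\eqref{eq:width} turns it into a window for each subject. A sliding scale does help when the baseline cannot be modeled, and the best one is linear. The three level design has at most about ten percent more regret in the limit, so an investigator who values its simplicity gives up little.

Several restrictions remain. The treatment effect is linear in $x$, with a slope that does not depend on $u$. The design uses $N$, $P$, $\sigma$ and the radius of the kernel ball. The budget is met in expectation, and our delay condition requires the number of cohorts to grow at least like $\log N$. The results are asymptotic, and the error terms in Section~\ref{sec:upper} decay slowly.

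Finally, the constant is sharp for baselines that may react to the announced rule. If the baseline is known not to change, then the movement of the estimated cutoff supplies some comparisons at no extra cost. Proposition~\ref{prop:fixed} shows, for the stationary kernels considered there, that this cannot improve the rate. We have not determined the best constant in that case.

\begin{thebibliography}{99}
\bibitem{} H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67, 2021.
\bibitem{} E. N. Belitser and B. Y. Levit. On minimax filtering over ellipsoids. \emph{Mathematical Methods of Statistics}, 4, 1995.
\bibitem{} D. T. Campbell. Reforms as experiments. \emph{American Psychologist}, 24, 1969.
\bibitem{} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
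\bibitem{} A. Goldenshluger and A. Zeevi. A linear response bandit problem. \emph{Stochastic Systems}, 3, 2013.
\bibitem{} K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{} Y. Hu, N. Kallus, and X. Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}, 70, 2022.
\bibitem{} Information-exploration trade-off under identification: sharp regret constants and probe-variance caps. Preprint, arXiv:2612.11287, 2026.
\bibitem{} D. M. Kluger and A. B. Owen. Kernel regression analysis of tie-breaker designs. \emph{Electronic Journal of Statistics}, 17, 2023.
\bibitem{} A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In \emph{International Conference on Machine Learning}, 2018.
\bibitem{} H. H. Li and A. B. Owen. A general characterization of optimal tie-breaker designs. \emph{Annals of Statistics}, 51, 2023.
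\bibitem{} T. P. Morrison and A. B. Owen. Optimality in multivariate tie-breaker designs. arXiv:2202.10030, 2022.
\bibitem{} A. B. Owen and H. Varian. Optimizing the tie-breaker regression discontinuity design. \emph{Electronic Journal of Statistics}, 14, 2020. arXiv:1808.07563.
\bibitem{} V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41, 2013.
\bibitem{} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 1980.
\bibitem{} R. L. Plackett. Limits of the ratio of mean range to standard deviation. \emph{Biometrika}, 34, 1947.
\bibitem{} P. M. Robinson. Root-$N$-consistent semiparametric regression. \emph{Econometrica}, 56, 1988.
\bibitem{} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem{} I. Steinwart, D. Hush, and C. Scovel. Optimal rates for regularized least squares regression. In \emph{Conference on Learning Theory}, 2009.
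\bibitem{} A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics}, 32, 2004.
\bibitem{} H. L. Van Trees. \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley, New York, 1968.
\bibitem{} B. Wilder and P. Welle. Learning treatment effects while treating those in need. arXiv:2407.07596, 2024.
\end{thebibliography}

\end{document}
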